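\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sgn}{\mathrm{sign}}

\title{Bipotentials without spurious equilibria\\ for coercive laws in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bipotential method solves a mechanical problem by minimizing a bifunctional, which is convex only in each variable separately. We determine the laws for which this method can be made reliable, among the closed bi-convex graphs in $\R^n\times\R^n$ with full domain and quadratic coercivity. Such a law has a finite bipotential with no spurious partial minimizers on any finite structure if and only if it is weakly monotone. In that case a minimax equality leads to a $C^{1,1}_{loc}$ bipotential. On every passive linear structure its bifunctional has infimum zero and every critical point is a solution. On finite static structures alternating minimization drives it to zero from any starting point.

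For single valued laws we also prove a converse to the theorem of Browder and Minty. If $T:\R^n\to\R^n$ is continuous, quadratically coercive and not monotone, then $T+\Lambda$ fails to have dense range in $L^2(0,1;\R^n)$ for some bounded, strongly monotone linear operator $\Lambda$.
\end{abstract}

{\bf MSC-class:} 49J53; 49J52; 26B25; 47H05

\section{Introduction}

For a standard material, equilibrium is found by minimizing two convex energies. A non associated material has no such energies. As a substitute, de Saxc\'e and Feng \cite{saxfeng} introduced the bipotential: a separately convex function $b(x,y)\geq\la x,y\ra$, with equality exactly on the graph $M$ of the constitutive law.

The integral of $b(x,y)-\la x,y\ra$ over a structure is called the bifunctional. Among the admissible pairs of fields, its zeros are the solutions of the mechanical problem. One may look for them by minimizing in $x$ and in $y$ alternately. But the bifunctional is not convex, and the minimization may stop at a positive value. We call such a state a spurious equilibrium. For applications and recent variational principles see \cite{survey,symp,sax26}.

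Buliga, de Saxc\'e and Vall\'ee showed in \cite{bipo1} that $M$ has a bipotential exactly when its sections are closed and convex. In \cite{bipo1,fanpaper} they built bipotentials from covers of $M$ by graphs of subdifferentials, using in \cite{fanpaper} a minimax theorem of Fan \cite{fan}. In \cite[section 10]{survey} they asked how far the selfdual variational calculus of Ghoussoub \cite{ghoussoub} extends to bipotentials. That calculus applies to maximal monotone laws and relies on joint convexity, which gives a functional with infimum zero and no false minima.

Our starting point is the observation that the bipotentials of \cite{fanpaper} satisfy an inequality which excludes spurious equilibria (remark \ref{rkcover}). We ask which laws have a bipotential of this kind. We work in finite dimension, with the coercivity condition (\ref{coer}), and prove the following.
\begin{enumerate}
\item[(1)] Every coercive graph with convex sections satisfies a minimax equality. Its common value is a separately convex extension of the function of Fitzpatrick \cite{fitz} (theorem \ref{tminimax}).
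\item[(2)] Such a graph has a finite bipotential without spurious equilibria if and only if it is weakly monotone (theorem \ref{tmain}). No cover is needed. If the condition fails, then every finite bipotential of the law has a spurious local minimum, already on a structure with one element.
\item[(3)] For the bipotential which we construct, the bifunctional has infimum zero on every passive linear structure, and alternating minimization drives it to zero on finite static structures (theorem \ref{tvar}).
\item[(4)] A continuous, coercive, single valued law is approximately solvable on all passive linear structures only if it is monotone (theorem \ref{tconv}). Thus even the zero infimum principle does not extend to general laws.
\end{enumerate}

Weak monotonicity is a known condition: it is the relaxed one-sided Lipschitz condition, with constant zero, for the opposite of the law \cite{donchev}. Its use for solving inclusions, through fixed point theorems, is also known \cite{beyn,nadler}, and lemmas \ref{lmeet} and \ref{lnormal} are arguments of that type. The treatment of convex envelopes in section \ref{smain} borrows ideas from \cite{all,bkk}. The counterexample in section \ref{sconv} uses an obstruction to measurability of a kind known for random dynamical systems, recursive equations on trees and Bayesian games \cite{ochs,aldous,simon}. The point here is that every non monotone law can produce it.

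Condition (\ref{coer}) excludes perfect plasticity and Coulomb friction, about which we make no claim. Other limits of the results are listed at the end of the paper.

\section{Notations and definitions}

Let $X=Y=\R^n$ and $Z=X\times Y$, with the Euclidean norm. For $z=(x,y)$ and $z'=(x',y')$ we put
$$q(z)=\la x,y\ra,\qquad [z,z']=\la x,y'\ra+\la x',y\ra .$$
Then $q(z+z')=q(z)+[z,z']+q(z')$, $|[z,z']|\le|z||z'|$, and
\begin{equation}\label{qconv}
q(sa+(1-s)w)=s\,q(a)+(1-s)q(w)-s(1-s)q(w-a).
\end{equation}
In the coordinates $u=(x+y)/2$, $v=(x-y)/2$ we have
$$q(z)=|u|^2-|v|^2,\qquad [z,z']=2\la u,u'\ra-2\la v,v'\ra,\qquad |z|^2=2|u|^2+2|v|^2 .$$

The sections of $M\subset Z$ are $m(x)=\{y:(x,y)\in M\}$ and $m^*(y)=\{x:(x,y)\in M\}$. We write $d(z)$ for the distance from $z$ to $M$. Following \cite{bipo1}, $M$ is a BB-graph if all its sections are closed and convex.

\begin{defi}
A graph $M$ is coercive if it is closed, $m(x)\neq\emptyset$ for all $x$, and there are $\alpha>0$, $\beta\geq0$ such that
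\begin{equation}\label{coer}
q(z)\geq\alpha|z|^2-\beta\qquad\mbox{for all } z\in M .
\end{equation}
\end{defi}

The letter $C$ denotes constants which may change from line to line. On a coercive graph we have $|y|\le C(1+|x|)$ and $|x|\le C(1+|y|)$. Applying (\ref{coer}) at a point of $M$ nearest to $z$, and then Young's inequality, we find $\kappa_0,K_0>0$ with
\begin{equation}\label{weight}
\kappa_0(1+|z|)^2\le q(z)+K_0\,(1+d(z)^2)\qquad\mbox{for all } z\in Z .
\end{equation}

\begin{defi}
A graph $M$ is weakly monotone if for any $(x,y)\in M$ and any $x'\in X$ there is $y'\in m(x')$ such that $\la x'-x,y'-y\ra\geq0$.
\end{defi}

We shall use two convex increasing functions on $[0,\infty)$:
$$\theta(t)=\sqrt{1+t^2}-1,\qquad \omega(t)=t^{3/2}(1+t)^{-1/2}.$$
We have $t-1\le\theta(t)\le\min(t,t^2/2)$, $\theta'(t)\le t$ and $\theta''\le1$. The function $\omega$ is convex because $\omega'=(3r-r^3)/2$, where $r=\sqrt{t/(1+t)}$.

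Finally, suppose that $c$ is locally bounded and that $c(z+h)+c(z-h)-2c(z)\le C|h|^2$ for small $h$, locally uniformly in $z$. Then $c$ is locally semiconcave, that is locally the sum of a concave function and a quadratic one. The following facts therefore come from \cite{rocka}. The function $c$ is continuous, has supergradients everywhere, and is differentiable exactly where the supergradient is unique, which happens almost everywhere. If such functions converge pointwise with locally uniform constants, then they converge locally uniformly, and limits of supergradients are supergradients.

\section{Bipotentials and bifunctionals}

\begin{defi}[\cite{bipo1}]
A finite bipotential is a function $b:Z\to\R$, convex in each argument, such that $b\geq q$ and
$$y\in\partial b(\cdot,y)(x)\iff x\in\partial b(x,\cdot)(y)\iff b(x,y)=\la x,y\ra .$$
Its gap is $c=b-q$ and its graph is $\{c=0\}$.
\end{defi}

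The equivalences say that every minimizer of $c(\cdot,y)$ or of $c(x,\cdot)$ is a zero of $c$. A finite bipotential is continuous \cite[Theorem 10.7]{rocka}.

\begin{defi}
Let $\Omega$ be a probability space. A passive linear structure, or simply a structure, is a set
$$\A=\{z\in L^2(\Omega;Z): u=Uv+u^0\},$$
where $U$ is a linear operator on $L^2(\Omega;\R^n)$ with $\|U\|\le1$, and $u^0\in L^2(\Omega;\R^n)$. It is finite if $\Omega$ is finite. A solution is a field $z\in\A$ with values in $M$ almost everywhere. The bifunctional of a bipotential with gap $c$ is
$$B(z)=\int_\Omega c(z),\qquad z\in\A .$$
\end{defi}

Equivalently, a structure is an affine subspace on which $\int q(z-z')\le0$ and on which $v$ takes every value in $L^2$. On a structure we have $\int q(z)\le2\|u^0\|\|v\|+\|u^0\|^2$. If $M$ is coercive, (\ref{weight}) then gives
\begin{equation}\label{apriori}
\|z\|^2\le C\Big(1+\int_\Omega d(z)^2\Big)\qquad\mbox{for } z\in\A,
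\end{equation}
with $C$ depending only on $M$ and $\|u^0\|$.

\medskip
{\bf Examples.} {\bf (1.)} (Static structures) Let $E$ be a closed subspace of $L^2(\Omega;\R^n)$ and $\A=(x^0+E)\times(y^0+E^\perp)$. Here $U$ is the reflection in $E$. Trusses, finite element models and small strain boundary value problems have this form, the two factors being the kinematically and the statically admissible fields. A {\it partial minimizer} is a pair $(x,y)\in\A$ such that $x$ minimizes $B(\cdot,y)$ and $y$ minimizes $B(x,\cdot)$. It is {\it spurious} if it is not a solution.

{\bf (2.)} (Evolutions) The pairs with $\dot x+y=f$ on $(0,1)$ form a structure, under an initial, a periodic or an antiperiodic condition on $x$.

{\bf (3.)} (Laws) A coercive union of maximal monotone graphs is weakly monotone. This includes the coercive graphs with a convex lagrangian cover in the sense of \cite{bipo1,fanpaper}, such as the non monotone law $y\in\{\lambda x:1\le\lambda\le2\}$. It also includes the BB-graph $|y-Sx|\le1$, where $S$ is a non symmetric matrix with positive definite symmetric part. This graph has no such cover, because the circulation of $Sx$ around suitable circles grows like the square of the radius. A single valued law is weakly monotone only if it is monotone.

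\begin{rk}\label{rkcover}\rm
Let $b(x,y)=\min_\lambda(\phi_\lambda(x)+\phi^*_\lambda(y))$ be a bipotential given by the main theorem of \cite{fanpaper}. Take $y_1\in\partial b(\cdot,y)(x)$ and $x_1\in\partial b(x,\cdot)(y)$. If $\lambda$ realizes the minimum at $(x,y)$, then $y_1\in\partial\phi_\lambda(x)$ and $x_1\in\partial\phi_\lambda^*(y)$. We add the two Fenchel equalities and use the Fenchel inequality at $(x_1,y_1)$. The result is
$$\la x_1-x,\,y_1-y\ra\le-c(x,y).$$
At a partial minimizer on a finite static structure we may take $y_1-y\in E^\perp$ and $x_1-x\in E$. Integrating, we get $B=0$. We shall obtain an inequality of this kind without any cover.
\end{rk}

\section{A minimax equality}

\begin{lema}\label{lmeet}
Let $S$ be a coercive graph whose sections $s(x)$ are convex. For any $a\in\R^n$ and $\lambda\in\{0,1\}$ there is $(x,y)\in S$ with $y+\lambda x=a$.
\end{lema}

\paragraph{Proof.} The map $x\mapsto a-\lambda x-s(x)$ is upper semicontinuous, with non empty compact convex values. By (\ref{coer}) its values point inwards on the boundary of a large ball. Such a map has a zero in the ball, by a standard form of Kakutani's theorem \cite[Theorem 3.2.1]{aubin}. $\quad\blacksquare$

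\begin{thm}\label{tminimax}
Let $M$ be a coercive BB-graph. For any $(x,y)\in Z$,
\begin{equation}\label{minimax}
\sup_{x'\in X}\ \min_{y'\in m(x')}\la x-x',y'-y\ra
=\sup_{y'\in Y}\ \min_{x'\in m^*(y')}\la x-x',y'-y\ra .
\end{equation}
The common value $\gamma(x,y)$ is finite, convex in each argument, and satisfies $\gamma\geq d^2/2$. The function $\gamma+q$ is a bipotential with graph $M$ if and only if $M$ is weakly monotone.
\end{thm}

\paragraph{Proof.} By lemma \ref{lmeet} no section $m^*(y')$ is empty. Put $z=(x,y)$. The quantity being optimized is $-q(z'-z)$, which is bounded above on $M$ by (\ref{coer}). So both sides are finite.

Let $t$ be the left hand side and $S=\{z'\in M:q(z'-z)\geq-t\}$. For fixed $x'$ the function $q(z'-z)$ is affine in $y'$. Hence $S$ is a coercive graph with convex sections over $X$. By lemma \ref{lmeet} with $\lambda=0$, every $y'$ occurs in $S$, so the right hand side is at most $t$. Exchanging $X$ and $Y$ we obtain (\ref{minimax}).

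The left hand side is a supremum of affine functions of $y$, and the right hand side is a supremum of affine functions of $x$. Thus $\gamma$ is separately convex. By lemma \ref{lmeet} with $\lambda=1$, some $z'\in S$ has the same coordinate $u$ as $z$. For this point $|z'-z|^2/2=-q(z'-z)\le\gamma(z)$.

Weak monotonicity means exactly that $\gamma\le0$ on $M$. In that case $M=\{\gamma=0\}$. Since no section of $M$ is empty, all the functions $\gamma(x,\cdot)$ and $\gamma(\cdot,y)$ have minimum zero, and $\gamma+q$ is a bipotential. $\quad\blacksquare$

\medskip
If $M$ is single valued and monotone, then $\gamma+q$ is its Fitzpatrick function. In general $\gamma$ need not be smooth, and it will serve as a lower barrier. We also need the infinitesimal form of weak monotonicity.

\begin{lema}\label{lnormal}
Let $M$ be a coercive, weakly monotone BB-graph, $w\in M$ and $\zeta\in Z$. If $[\zeta,w'-w]\le o(|w'-w|)$ as $w'\to w$ in $M$, then $q(\zeta)\le0$.
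\end{lema}

\paragraph{Proof.} Apply lemma \ref{lmeet} to $\{w'\in M:q(w'-w)\geq0\}$. For $t>0$ we get $w_t\in M$ such that $w_t-w$ has coordinates $(tu_\zeta,v_t)$ with $|v_t|\le t|u_\zeta|$. Therefore
$$2t|u_\zeta|\,(|u_\zeta|-|v_\zeta|)\le[\zeta,w_t-w]\le o(t),$$
and $|u_\zeta|\le|v_\zeta|$. $\quad\blacksquare$

\section{Main result}\label{smain}

\begin{thm}\label{tmain}
For a coercive BB-graph $M\subset\R^n\times\R^n$ the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ is weakly monotone.
\item[(b)] $M$ is the graph of a bipotential of class $C^{1,1}_{loc}$ whose gap satisfies, everywhere in $Z$,
\begin{equation}\label{bounds}
\theta(d^2/2)\le c\le C(1+|z|^2),
\end{equation}
\begin{equation}\label{key}
\la\nabla_xc,\nabla_yc\ra\le-\omega(c).
\end{equation}
\item[(c)] $M$ is the graph of a finite bipotential which has no spurious partial minimizer on any finite static structure.
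\item[(d)] $M$ is the graph of a finite bipotential such that, on every static structure with $\Omega$ reduced to one point, all local minimizers of the bifunctional are solutions.
\end{enumerate}
\end{thm}

\paragraph{Proof that (b) implies (c) and (d).} At a partial or local minimizer on a finite static structure we have $\nabla_xc\in E^\perp$ and $\nabla_yc\in E$. Integrating (\ref{key}) we get $\int\omega(c)\le0$, hence $c=0$ almost everywhere.

\paragraph{Proof that (c) or (d) implies (a).} Suppose that (a) fails, and let $c$ be the gap of any finite bipotential with graph $M$. There are $(x_0,y_0)\in M$ and $e\neq0$ such that $\la y,e\ra<\la y_0,e\ra$ for all $y\in m(x_0+e)$.

By (\ref{coer}), $\la y,e\ra\to\pm\infty$ uniformly for $y\in m(x_0+te)$, as $t\to\pm\infty$. So the maximum
$$\ell=\max\{\la y,e\ra:\ y\in m(x_0+te),\ t\le1\}$$
is attained, and not at $t=1$. The set $\A=\{(x_0+te,y):t\in\R,\ \la y,e\ra=\ell\}$ is a static structure with one element, and $\A\cap M$ is compact. For large $R$ the compact set $D=\A\cap\{t\le1,\ |z|\le R\}$ meets $M$, while its boundary relative to $\A$ does not.

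For $\varepsilon>0$ the translate $D+(0,\varepsilon e)$ does not meet $M$, by the definition of $\ell$. As $\varepsilon\to0$, the minimum of $c$ on this translate tends to zero, while the minimum on its relative boundary stays away from zero. For small $\varepsilon$ we thus obtain a local minimizer of $c$ on the structure $\A+(0,\varepsilon e)$, with positive value. By separate convexity it is also a partial minimizer. Both (c) and (d) fail.

\paragraph{Proof that (a) implies (b).} We first construct a semiconcave function which satisfies (\ref{key}) but is not separately convex. Then we convexify it in $x$ and $y$ alternately. The barrier $\theta(\gamma)$ prevents the zero set from growing. We write $R=1+|z|$, and note that $\la\nabla_xc,\nabla_yc\ra=q(\nabla c)$.

\medskip
{\bf Step 1. The initial function.} Let $F(a)=A(1+|a|^2)$, with $A=1+\beta+1/(4\alpha)$. By (\ref{coer}) we have $F(a)\geq[a,w]-q(w)$, that is
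\begin{equation}\label{fitz}
F(a)-q(a)\geq-q(w-a)\qquad\mbox{for } a\in Z,\ w\in M .
\end{equation}
For $z\in Z$, $s\in(0,1]$ and $w\in M$, define $a$ by $z=sa+(1-s)w$ and put
\begin{align}
G(z;s,w)&=sF(a)+(1-s)q(w)-q(z)\label{G1}\\
&=s\,\big(F(a)-q(a)+(1-s)q(w-a)\big).\label{G2}
\end{align}
The two expressions agree by (\ref{qconv}). Let
$$g(z)=\inf_{s,w}G(z;s,w),\qquad c_0=\theta(g).$$

We claim that $g\geq\gamma$. Given $s,w$ and $x'$, use (a) to choose $w'=(x',y')\in M$ with $q(w'-w)\geq0$. By (\ref{qconv}), (\ref{fitz}) and (\ref{G2}),
$$q(w'-z)=s\,q(w'-a)+(1-s)q(w'-w)-s(1-s)q(w-a)\geq-G(z;s,w).$$
This proves the claim. Taking $s=1$ gives $g\le F-q\le CR^2$. If $z\in M$, taking $w=z$ and $s\to0$ gives $g(z)=0$. Thus $c_0\geq\theta(\gamma)$, and $c_0$ vanishes exactly on $M$.

\medskip
{\bf Step 2. Minimizers.} Let $z\notin M$. By (\ref{G1}) and (\ref{coer}), along a minimizing sequence we have eventually
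\begin{equation}\label{size}
s|a|^2+(1-s)|w|^2\le CR^2 .
\end{equation}
No subsequence has $s\to0$, for then $sa\to0$ and $w\to z$, while $M$ is closed. If $s\to1$, then $a\to z$ and the infimum is $F(z)-q(z)$, which is attained at $s=1$. Otherwise compactness applies. So there is a minimizer $(s,w)$, and it satisfies (\ref{size}).

Differentiation in $s$ gives
\begin{equation}\label{ds}
F(a)-2A\la a,a-w\ra-q(w)\le0,
\end{equation}
with equality if $s<1$. When $s=1$, every $w\in M$ is a minimizer, so (\ref{ds}) holds for all of them.

If $s<1/2$, then $|w|\le CR$ by (\ref{size}), and the equality in (\ref{ds}) reads $|a-w|^2=1+|w|^2-q(w)/A$. Using (\ref{G2}) in this case, and (\ref{size}) with $g\le CR^2$ when $s\geq1/2$, we obtain
\begin{equation}\label{est}
|a|\le CR,\qquad g(z)\le CsR^2 .
\end{equation}

\medskip
{\bf Step 3. Semiconcavity.} We prove that
\begin{equation}\label{sc}
c_0(z+h)+c_0(z-h)-2c_0(z)\le CR^2|h|^2\qquad\mbox{for } 0<|h|\le1/2 .
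\end{equation}
Let $(s,w)$ be a minimizer if $z\notin M$, and put $(s,w)=(0,z)$ if $z\in M$.

Suppose first that $|h|>sR$. Then $s<1/2$, $|w|\le CR$ and $|z-w|\le CsR\le C|h|$. We test $g(z\pm h)$ with the pair $(|h|/R,w)$. The corresponding point $a$ has norm at most $CR$, so (\ref{G2}) gives $g(z\pm h)\le CR|h|$. Hence $c_0(z\pm h)\le CR^2|h|^2$, and (\ref{sc}) follows.

Suppose now that $|h|\le sR$. By (\ref{G1}) and (\ref{est}),
$$G(z\pm h;s,w)=g(z)\pm\la p,h\ra+r,$$
where $|p|\le CR$ and $|r|=\big|A|h|^2/s-q(h)\big|\le2A|h|^2/s\le2AR|h|$. Since $\theta$ is increasing and $\theta''\le1$, the left hand side of (\ref{sc}) is at most
$$2\theta'(g(z))|r|+CR^2|h|^2 .$$
Finally $\theta'(g(z))\le g(z)\le CsR^2$, which proves (\ref{sc}).

\medskip
{\bf Step 4. The function $c_0$ satisfies (\ref{key}) wherever it is differentiable.} On $M$ both sides vanish. Let $z\notin M$ be a point of differentiability and $(s,w)$ a minimizer. Define $z_1$ by $[z_1,h]=2A\la a,h\ra$ for all $h$.

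The differential of $G(\cdot;s,w)$ at $z$ is $[z_1-z,\cdot]$, and $\theta(G(\cdot;s,w))$ touches $c_0$ from above at $z$. Therefore
$$q(\nabla c_0(z))=\theta'(g(z))^2\,q(z_1-z).$$
Multiplying (\ref{ds}) by $s$ and using (\ref{G1}), we get $g(z)+q(z)\le q(w)+[z_1,z-w]$. This is the same as
$$g(z)+q(z_1-z)\le q(z_1-w).$$
If $s<1$, minimality with respect to $w$ gives $[z_1-w,w'-w]\le o(|w'-w|)$ for $w'\in M$. Then $q(z_1-w)\le0$ by lemma \ref{lnormal}. If $s=1$, we choose $w\in M$ with the same component $x$ as $z_1$, so that $q(z_1-w)=0$. In both cases $q(z_1-z)\le-g(z)$. As $g^2=c_0^2+2c_0$ and $\theta'(g)=g/(1+c_0)$, we conclude that
$$q(\nabla c_0)\le-\frac{(c_0^2+2c_0)^{3/2}}{(1+c_0)^2}\le-\omega(c_0).$$

\medskip
{\bf Step 5. Partial convexification.} If $\theta(\gamma)\le c\le c_0$, then $d^2\le2\gamma\le2+2c$. By (\ref{weight}), with $K=3K_0$, the function $W_c=q+K(1+c)$ satisfies $\kappa_0R^2\le W_c\le CR^2$. Hence there is a constant $L$ for which $c_0$ belongs to the class $\mathcal K$ of the functions $c$ such that:
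\begin{enumerate}
\item[(i)] $\theta(\gamma)\le c\le c_0$;
\item[(ii)] $c(z+h)+c(z-h)-2c(z)\le L\,W_c(z)|h|^2$ for all $z$ and all $|h|\le1/2$;
\item[(iii)] (\ref{key}) holds at every point where $c$ is differentiable.
\end{enumerate}
The functions in $\mathcal K$ are locally semiconcave, with uniform constants.

Let $c\in\mathcal K$ and let $\tilde c(x,\cdot)$ be the convex envelope of $c(x,\cdot)$. We show that $\tilde c\in\mathcal K$. Property (i) holds because $\theta(\gamma)$ is separately convex.

The function $c(x,\cdot)$ is continuous and superlinear, since $c\geq d^2/2-1$. So the envelope is attained: every $z=(x,y)$ is a finite convex combination of points $z_i=(x,y_i)$, with weights $\lambda_i>0$, such that
\begin{equation}\label{touch}
\tilde c(z)=\sum\lambda_ic(z_i),\qquad \tilde c(z+h)\le\sum\lambda_ic(z_i+h)\quad\mbox{for all } h\in Z .
\end{equation}
The points $z_i$ have the same component $x$, so $\sum\lambda_iq(z_i)=q(z)$. Hence $\sum\lambda_iW_c(z_i)=W_{\tilde c}(z)$, and (ii) follows with the same $L$.

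Suppose that $\tilde c$ is differentiable at $z$. By (\ref{touch}), $\sum\lambda_ip_i=\nabla\tilde c(z)$ for every choice of supergradients $p_i$ of $c$ at $z_i$. Each $p_i$ is therefore unique, and $c$ is differentiable at $z_i$. The affine function tangent to $\tilde c(x,\cdot)$ at $y$ lies below $c(x,\cdot)$, and by (\ref{touch}) it touches $c(x,\cdot)$ at every $y_i$. Thus $\nabla_yc(z_i)=\nabla_y\tilde c(z)$ for all $i$. By the convexity of $\omega$,
$$q(\nabla\tilde c(z))=\sum\lambda_i\,q(\nabla c(z_i))\le-\sum\lambda_i\,\omega(c(z_i))\le-\omega(\tilde c(z)).$$
This is (iii). The same proof applies to convexification in $x$.

\medskip
{\bf Step 6. The limit.} Starting from $c_0$ and convexifying alternately in $y$ and $x$, we obtain a decreasing sequence $c_k\in\mathcal K$. Its limit $c$ is separately convex and satisfies (i) and (ii). In particular it satisfies (\ref{bounds}) and vanishes exactly on $M$.

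On a ball, the Hessians of the mollifications of $c$ are bounded above by a fixed multiple of the identity, by (ii). Their diagonal entries are non negative, by separate convexity, and so are their traces. These Hessians are therefore also bounded below, and $c\in C^{1,1}_{loc}$.

Given $z$, choose $z_k\to z$ such that $c_k$ is differentiable at $z_k$. By uniform semiconcavity $c_k(z_k)\to c(z)$ and $\nabla c_k(z_k)\to\nabla c(z)$. So (\ref{key}) holds everywhere. It shows that $c=0$ whenever one of the partial gradients vanishes. Hence $c+q$ is a bipotential with graph $M$. $\quad\blacksquare$

\section{The variational principle}

On a structure we regard $B$ as a function of $v\in L^2(\Omega;\R^n)$, and we denote its gradient by $B'$.

\begin{thm}\label{tvar}
Let $M$ be a coercive, weakly monotone BB-graph, let $c$ be a gap as in theorem \ref{tmain} (b), and let $\A$ be any structure.
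\begin{enumerate}
\item[(a)] $B$ is finite, continuous and G\^ateaux differentiable on $\A$, and
\begin{equation}\label{slope}
\|B'(z)\|\geq\kappa\,\frac{B(z)^{3/2}}{1+B(z)},
\end{equation}
where $\kappa>0$ depends only on $c$ and $\|u^0\|$.
\item[(b)] Every critical point of $B$ is a solution, and $\inf_{\A}B=0$.
\item[(c)] Let $\A$ be finite and static. From any $(x_0,y_0)\in\A$, let $x_{k+1}$ minimize $B(\cdot,y_k)$ and let $y_{k+1}$ minimize $B(x_{k+1},\cdot)$. These minimizers exist, the sequence is bounded, all its cluster points are solutions, and $B(x_k,y_k)=O(k^{-1/2})$.
\end{enumerate}
\end{thm}

\paragraph{Proof.} (a) Separate convexity and (\ref{bounds}) give $|\nabla c(z)|\le C(1+|z|)$. This implies the first assertions and the formula
$$B'=U^*c_u+c_v,\qquad c_u=\nabla_xc+\nabla_yc,\qquad c_v=\nabla_xc-\nabla_yc .$$
By (\ref{key}) and Jensen's inequality, $\|c_v\|^2-\|c_u\|^2\geq4\omega(B)$. By (\ref{apriori}) and (\ref{bounds}) we have $\|z\|^2\le C(1+B)$, hence $\|c_u\|+\|c_v\|\le C(1+B)^{1/2}$. Now (\ref{slope}) follows from $\|B'\|\geq\|c_v\|-\|c_u\|$.

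(b) By (\ref{slope}), $B=0$ at a critical point. Ekeland's principle \cite{ekeland} gives a minimizing sequence along which $B'\to0$, and (\ref{slope}) shows that $B\to0$ along it.

(c) The sublevel sets of $B$ are compact, so the minimizers exist and the sequence is bounded. Put $B_k=B(x_k,y_k)\le B_0$. For $k\geq1$ the gradient of $B$ along $E^\perp$ vanishes at $(x_k,y_k)$. By (\ref{slope}), the gradient along $E$ has norm at least $\kappa_1B_k^{3/2}$.

The gradient of $B$ is Lipschitz on bounded sets, and exact minimization does at least as well as a gradient step. Therefore $B_{k+1}\le B_k-\kappa_2B_k^3$, with $\kappa_2>0$ independent of $k$. As long as $B_{k+1}>0$, this gives $B_{k+1}^{-2}\geq B_k^{-2}+2\kappa_2$. The rate follows, and so does the statement on cluster points. $\quad\blacksquare$

\section{Single valued laws which are not monotone}\label{sconv}

When weak monotonicity fails, theorem \ref{tmain} produces false minima. One could still hope that the infimum is always zero. For single valued laws we show that this is never so.

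\begin{thm}\label{tconv}
Let $T:\R^n\to\R^n$ be continuous, with coercive graph $M$, and let $T$ act pointwise on $H=L^2(0,1;\R^n)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is monotone.
\item[(b)] $T+\Lambda$ is onto, for every bounded, strongly monotone linear operator $\Lambda$ on $H$.
\item[(c)] $T+\Lambda$ has dense range, for every such $\Lambda$.
\item[(d)] $\inf_{z\in\A}\int d(z)^2=0$ for every structure $\A$ over $(0,1)$.
\end{enumerate}
\end{thm}

In particular, if $T$ is not monotone, there is a structure with no solution. By Jensen's inequality, on this structure every gap $c$ bounded below by a positive multiple of $\theta(d^2/2)$ has $\inf B>0$.

\paragraph{Proof.} That (a) implies (b) is the theorem of Browder and Minty \cite{browder,minty}, and (b) implies (c).

Assume (c), and let $\A$ be a structure. For $0<\delta<1$ replace $U$ by $U_\delta=(1-\delta)U$. The new structure has the equation $y=f-\Lambda x$, where $\Lambda=(I+U_\delta)^{-1}(I-U_\delta)$ is bounded and strongly monotone. By (c) it contains a field $z$ with $\int d(z)^2\le\delta^2$. By (\ref{apriori}) this field is bounded independently of $\delta$, so it lies within $C\delta$ of $\A$. This proves (d).

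It remains to derive a contradiction from (d) when $T$ is not monotone. Any standard probability space without atoms may be used in place of $(0,1)$. The idea is that a decreasing part of the law amplifies small signals, and can be wired into a logical circuit which has no measurable state.

\medskip
{\bf Step 1. A bistable equation.} There are $x_0$ and a unit vector $e$ such that $t\mapsto\la T(x_0+te),e\ra$ is not non decreasing. For small $\rho>0$ the same is true of the $C^1$ function
$$\psi(s)=\frac1\rho\int_0^\rho\la T(x_0+(s+r)e),e\ra\,dr .$$
By Sard's theorem, $\psi$ has a regular value $\ell$ which it takes at a point where $\psi'<0$. Moving $x_0$, we may assume that this point is $0$. By (\ref{coer}) there is $C_0$ with
\begin{equation}\label{diss}
\sgn(s)\,(\psi(s)-\ell)\geq\alpha|s|-C_0 .
\end{equation}
Let $s_-<0<s_+$ be the zeros of $\psi-\ell$ adjacent to $0$, and let $\Phi_t$ be the flow of $\dot s=\ell-\psi(s)$. As $t\to\infty$, $\Phi_t$ tends to $s_+$ on $(0,s_+)$ and to $s_-$ on $(s_-,0)$, uniformly on compact subsets. Let $N$ be the affine function with $N(s_\pm)=\pm1$.

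\medskip
{\bf Step 2. The structures.} Attach to each vertex of the infinite rooted binary tree a sign, uniform in $\{-1,1\}$, and a number, uniform in $[-1/2,1/2]$, all these labels being independent. Let $\Omega_0$ be the resulting probability space, and let $\epsilon,\nu$ be the labels of the root. Let $\tau_1,\tau_2:\Omega_0\to\Omega_0$ give the labels of the two subtrees below the root. These maps preserve the measure, and $\epsilon,\nu,\tau_1,\tau_2$ are independent.

Fix $\lambda>0$, to be chosen small independently of the integer $L\geq1$. Let
$$\Omega=\Omega_0\times\{1,2\}\times(0,L)\times(0,\rho),$$
with the normalized product measure. We denote the last three variables by $j,t,r$. Let $\A_L$ consist of the pairs $(x,y)\in L^2(\Omega;Z)$ for which there is $s=(s_1,s_2)\in H^1(0,L;L^2(\Omega_0;\R^2))$ such that
\begin{equation}\label{ode}
x=x_0+(s_j(t)+r)e,\qquad \dot s_j=\ell-\frac1\rho\int_0^\rho\la y,e\ra\,dr,
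\end{equation}
\begin{equation}\label{bc}
s_1(0)=\lambda(J-1),\qquad s_2(0)=\lambda(J+1),
\end{equation}
where $J$ and $P$ are the functions on $\Omega_0$ given by
$$J=P\circ\tau_1+P\circ\tau_2+\nu,\qquad P=\epsilon\,\big(1+N(s_1(L))-N(s_2(L))\big).$$

For small $\lambda$, (\ref{bc}) has the form $s(0)=Ds(L)+k$, where $D$ is linear with norm at most $1/2$ on $L^2(\Omega_0;\R^2)$. For two elements of $\A_L$, the integral $\int q(z-z')$ is a positive multiple of
$$\|s(0)-s'(0)\|^2-\|s(L)-s'(L)\|^2\le0 .$$
Given $v\in L^2$, the substitution $y=x-2v$ turns (\ref{ode}) into $\dot s=-s+f$, with $f$ known. This equation has a solution satisfying (\ref{bc}), because $\|\exp(-L)D\|<1$. So $\A_L$ is a structure.

\medskip
{\bf Step 3. Approximate solutions compute a product of signs.} Fix $L$. By (d) there are $z_k\in\A_L$ and fields $(x_k',T(x_k'))$ whose difference tends to zero in $L^2$. They are bounded in $L^2$, by (\ref{apriori}). Since $T$ is continuous and has linear growth, $y_k-T(x_k)$ tends to zero in measure and is bounded in $L^2$. Hence it tends to zero in $L^1$. We may therefore choose an element of $\A_L$ for which
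$$\dot s_j=\ell-\psi(s_j)+f_j,$$
and $\eta_j=\int_0^L|f_j|\,dt$ has an expectation as small as we wish.

We require $\E\eta_j\le1/L$. We also require that, outside an event of probability $1/L$,
\begin{equation}\label{flow}
|s_j(L)-\Phi_L(s_j(0))|\le1/L\qquad\mbox{whenever } s_j(0)\in[s_-,s_+].
\end{equation}
This is possible by continuous dependence, since $\psi$ is $C^1$. We make such a choice for each $L$ and let $L\to\infty$.

By (\ref{diss}),
\begin{equation}\label{absorb}
|s_j(L)|\le C_0/\alpha+\exp(-\alpha L)\,|s_j(0)|+\eta_j .
\end{equation}
By (\ref{bc}), $\sum_j\E|s_j(0)|\le C\lambda\,(1+\sum_j\E|s_j(L)|)$. For small $\lambda$ these two inequalities bound $\E|s_j(0)|$ independently of $L$. Then (\ref{absorb}) shows that, with probability tending to one, $|s_j(L)|\le C_0/\alpha+1$. On this event $|P|\le P_0$, where $P_0$ depends neither on $L$ nor on $\lambda$.

We take $\lambda$ so small that, in addition, $\lambda(2P_0+2)<\min(|s_-|,s_+)$. With probability tending to one, both $s_j(0)$ then lie in a fixed compact subset of $(s_-,s_+)$. Moreover $\nu$ is independent of $P\circ\tau_1+P\circ\tau_2$. Hence, for any $\delta>0$, each of the events $|J-1|\le\delta$ and $|J+1|\le\delta$ has probability at most $2\delta$. By (\ref{flow}) and step 1,
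$$N(s_1(L))-\sgn(J-1)\to0,\qquad N(s_2(L))-\sgn(J+1)\to0$$
in probability.

Put $S=\epsilon$ if $|J|>1$, and $S=-\epsilon$ otherwise. We have shown that $P-S\to0$ in probability. Consequently
$$J-(S\circ\tau_1+S\circ\tau_2+\nu)\to0$$
in probability. The expression in brackets has modulus at least $3/2$ when $S\circ\tau_1=S\circ\tau_2$, and at most $1/2$ otherwise. Thus, for $L$ large, we have a measurable function $S:\Omega_0\to\{-1,1\}$ such that
\begin{equation}\label{xor}
\|S-\epsilon\,(S\circ\tau_1)(S\circ\tau_2)\|_{L^2}\le1/4 .
\end{equation}

\medskip
{\bf Step 4. No such function exists.} Let $\mathcal F_k$ be generated by the labels at depth less than $k$, the root having depth zero. Put $a_k=\|\E(S\mid\mathcal F_k)\|_{L^2}$. By independence, the product in (\ref{xor}) has mean zero, and its conditional expectation with respect to $\mathcal F_{k+1}$ has norm $a_k^2$. Therefore
$$a_0\le1/4,\qquad a_{k+1}\le a_k^2+1/4 .$$
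By induction $a_k\le1/2$ for all $k$. But the martingale convergence theorem gives $a_k\to\|S\|_{L^2}=1$. This contradiction ends the proof. $\quad\blacksquare$

\begin{rk}\rm
The following points are not settled here. For infinite $\Omega$, theorem \ref{tvar} does not assert that the infimum is attained, nor that alternating minimization converges. The structures of theorem \ref{tconv} are abstract, and the theorem says nothing about a prescribed boundary value problem. For multivalued laws, weak monotonicity is necessary and sufficient for a bipotential without spurious equilibria, but for the zero infimum principle we prove only that it is sufficient.
\end{rk}

\end{document}
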